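\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sq}{^{\otimes 2}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title[Controllability by one generic force]{GLOBAL APPROXIMATE CONTROLLABILITY OF THE NAVIER--STOKES EQUATION BY ONE GENERIC CONTINUOUS FORCE}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Navier--Stokes equation with positive viscosity and the no-slip condition in an arbitrary smooth bounded 2D or 3D domain. It is controlled by a force $a(t)g(x)$ with one unconstrained scalar input $a$. We prove that it is globally approximately controllable in any time, provided $g$ is Baire-generic among continuous solenoidal fields vanishing on the boundary, or among solenoidal $L^q$ fields, $2\le q<\infty$. The criterion is structurally stable: controllability persists when an arbitrary smooth vector field is added to $g$. No controlled direction has to be a steady state. The proof rests on the fact that a uniformly small, fine corrugation of $g$ reverses the sign of the one-sided Lie bracket which obstructs the usual Lie extensions.
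\end{abstract}

\maketitle

\section{Introduction}\label{intr}

Agrachev and Sarychev \cite{AS1,AS2} established approximate controllability of the Navier--Stokes (NS) equation on several 2D domains by forcing a few eigenmodes, and Shirikyan \cite{Sh} treated the 3D torus. These criteria are rigid, in the sense that their proofs break down once the controlled directions are perturbed. In \cite{Sa} Sarychev examined this defect on a finite-dimensional model, the multidimensional rigid body (see also \cite{BS}). He announced that one \emph{generic} torque controls the non damped body, and that two or three torques, one of them a steady state, control the damped body. He also proposed to carry such structurally stable criteria over to fluids in general 2D and 3D domains.

Here we obtain such a criterion for a viscous fluid in any smooth bounded domain with no-slip walls, using the least possible number of controls. \emph{One force, generic in the uniform topology, makes the NS equation globally approximately controllable, and it keeps doing so after an arbitrary smooth perturbation.}

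The recent results known to us use several specially constructed forces. Buffe, Duca and Parada \cite{BDP} control the NS equation on the 2D and 3D tori by $8$ and $24$ localized forces. Lin, Tao and Wang \cite{LTW} need two forces on the 2D torus, one of which is a constant field modulo a gradient. In 2D domains with no-slip walls, Zhao \cite{Zh} constructs $33$ localized forces which yield approximate controllability of the linearized equation, and mixing. Liao, L\"u, Wang and Zhang \cite{LLWZ} prove global controllability with no-slip walls by a localized scalar control; that control is an arbitrary function of $(t,x)$, hence infinite-dimensional at each instant. Our force is not localized.

The difficulty with a generic direction $g$ is the following. A short and strong input of zero mean displaces the state by a \emph{positive} multiple of $-\PP\dv(g\otimes g)$, where $\PP$ is the Helmholtz projection. To iterate Lie extensions one has to neutralize this one-sided bracket. In \cite{AS1,AS2,Sa} it vanishes because $g$ is a steady state of the Euler equation, and in \cite{BDP} the brackets of several forces cancel one another. Such identities are destroyed by perturbations. For the non damped rigid body recurrence takes their place, but we have no such tool for a fluid.

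We use the damping instead. Add to $g$ a small wave of high frequency. The same input now launches a strong shear wave. Viscosity destroys this wave almost at once, but its Reynolds stress leaves behind a displacement which is quadratic in $g$. We show that a finite hierarchy of such waves changes the sign of the bracket. The amplitudes of the waves do not depend on the smooth part of the force, and this is the source of structural stability.

Several ingredients are borrowed. The generation of a slow flow by decaying fast waves is the mechanism of Bourgain and Pavlovi\'c \cite{BP}; it was used to produce prescribed flows in \cite{CP,CDP}. Adding corrugations one after another goes back to Nash \cite{Na}, and in 3D we use the disjoint tubes of Daneri and Sz\'ekelyhidi \cite{DS}. The dependence of the stress of a finely forced flow on the large-scale velocity appears in \cite{FSS}. Exact control of projections is obtained by a topological argument, as in \cite{AS1,AS2}.

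\section{The NS equation as a damped Euler equation}\label{eqn}

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary, and let $\VV$ be the space of smooth solenoidal fields with compact support in $D$. Denote by $L^q_\sigma$ and $C_{0,\sigma}$ the closures of $\VV$ in $L^q$ and in the uniform norm. The latter consists of all continuous solenoidal fields vanishing on $\partial D$ \cite{AG}. Put $H=L^2_\sigma$. The state space is $X=L^4_\sigma$, and $\|\cdot\|$ denotes the $L^4$ norm.

Let $A=-\PP\Delta$ be the Stokes operator with the no-slip condition. For a matrix field $\sigma$ put
\[
\DD\sigma=-\PP\dv\sigma,\qquad (\dv\sigma)_i=\textstyle\sum_j\partial_j\sigma_{ij}.
\]
We write $(v\otimes w)_{ij}=v_iw_j$ and $v\sq=v\otimes v$. The controlled NS equation is
\begin{equation}\label{ns}
\dot u=\DD(u\sq)-\nu Au+f(t)+g\,a(t),\qquad \nu>0 .
\end{equation}
Here $f\in L^\infty(0,T;H)$ is given, $g\in H$ is the controlled direction, and $a$ is the scalar input. The substitution $u(t)=\nu\tilde u(\nu t)$ rescales $f$, $a$ and $T$ and leaves $g$ unchanged. So in all proofs we take $\nu=1$.

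We recall standard facts \cite{G1,GM,G2}. The projection $\PP$ is bounded in $L^4$ and preserves $C^\infty(\bar D)$. The semigroup $e^{-tA}$ is analytic and compact on $X$. For $0<t\le1$,
\begin{equation}\label{sg}
\begin{gathered}
\|e^{-tA}\DD\sigma\|\le Ct^{-1/2}\|\sigma\|,\qquad
\|e^{-tA}\DD\sigma\|\le Ct^{-7/8}\|\sigma\|_{L^2},\\
\|e^{-tA}g\|\le Ct^{-5/8}|g|_*,\qquad\text{where } |g|_*=\|A^{-1/4}g\|_{L^2}.
\end{gathered}
\end{equation}
In particular, $e^{-tA}\DD$ extends to a compact operator from $L^4$ to $X$. The norm $|\cdot|_*$ tends to zero along weakly null sequences in $H$.

A \emph{solution} of \eqref{ns} is a curve $u\in C([0,T];X)$ satisfying Duhamel's formula. Solutions are unique, exist locally, and can be continued as long as they stay bounded. The estimates \eqref{sg} and the singular Gronwall inequality give the following stability property.

\smallskip
\noindent{\bf (S)} \emph{Let a solution on $[0,T]$ be bounded by $M$. Change its initial value by at most $\eta$ in $X$, and its force by at most $\eta$ in the norm $\sup_t|\cdot|_*$. If $\eta\le\eta_0(M,T)$, then the new solution exists on $[0,T]$ and differs from the old one by at most $C(M,T)\eta$.}

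\section{Controllability by one force: problem setting and main results}\label{main}

We call a direction $g\in H$ \emph{controlling} if the following holds. Take any $\nu,T,\eps>0$, any $f\in L^\infty(0,T;H)$, any $u_0,u_1\in X$, and the orthogonal projection $\Pi$ of $H$ onto any finite-dimensional subspace $E$ of the domain of $A$. Then there is $a\in C_c^\infty(0,T)$ such that the solution of \eqref{ns} with $u(0)=u_0$ exists on $[0,T]$ and
\begin{equation}\label{goal}
\|u(T)-u_1\|<\eps,\qquad \Pi u(T)=\Pi u_1 .
\end{equation}
No bound is imposed on $a$.

Throughout, $\EE$ is one of the spaces $C_{0,\sigma}$ and $L^q_\sigma$, $2\le q<\infty$. A property holds for \emph{generic} $g\in\EE$ if it holds on a countable intersection of open dense subsets of $\EE$.

Our first result is the counterpart, for a viscous fluid, of the criterion of \cite{Sa} for one generic torque.

\begin{theorem}\label{gen}
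A generic $g\in\EE$ is controlling. $\Box$
\end{theorem}

It is the case $\varphi=0$ of the next theorem, which expresses structural stability. The perturbation $\varphi$ need not be small or solenoidal, and it satisfies no boundary condition.

\begin{theorem}\label{stab}
For generic $g\in\EE$, all the directions $g+\PP\varphi$ with $\varphi\in C^\infty(\bar D;\mathbb R^d)$ are controlling. $\Box$
\end{theorem}

Thus one and the same continuous field, as small as we please, turns \emph{every} smooth force into a controlling one when added to it.

The single input can also prescribe the whole motion approximately.

\begin{theorem}\label{track}
The generic set in Theorem~\ref{stab} can be chosen so that, for each of the directions $g+\PP\varphi$, each $r\in[1,2)$ and each curve $\gamma\in L^r(0,T;X)$, one can achieve
\[
\|u-\gamma\|_{L^r(0,T;X)}<\eps
\]
together with \eqref{goal}. $\Box$
\end{theorem}

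\begin{remark}
For $r=2$ this fails for every finite set of controlled directions. Take $e\in\VV\setminus\{0\}$ orthogonal to all of them. The identity
\[
\tfrac{d}{dt}(u,e)=\textstyle\int_D u\sq:\nabla e+\nu(u,\Delta e)+(f,e)
\]
passes to limits in $L^2(0,T;H)$. Hence no curve for which $(\gamma(t),e)$ has a jump can be approximated. $\Box$
\end{remark}

\section{Proof of the theorems}

\subsection{Compatible displacements}\label{41}

We use a version of Lie extension in which the controlled direction may vary in a set $\OO$.

Fix $r\in[1,2)$ and a set $K\subset H\cap C^3(\bar D)$ which is bounded in $C^3(\bar D)$. The objects below may depend on a parameter $\varphi\in K$. \emph{All bounds and limits are uniform in $\varphi$.} A \emph{displacement} is a family $w=(w_\varphi)$ with relatively compact range in $X$. A \emph{stress} is a family of symmetric matrix fields bounded in $C^3(\bar D)$. If $\sigma$ is a stress, then $\DD\sigma$ is a displacement.

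Given $u_0$ and $f$, we consider two kinds of \emph{actions}.
\begin{itemize}
\item A \emph{pulse} is a pair $(g,a)\in H\times C_c^\infty(0,1)$, independent of $\varphi$. It produces the solution of \eqref{ns} with direction $g+\varphi$ and $u(0)=u_0$.
\item A \emph{kick} is a displacement $z$. It produces the solution with $a=0$ and $u(0)=u_0+z$.
\end{itemize}

Let $R\ge1$ and $0<\eps<1$. An action \emph{$(R,\eps)$-imitates} a displacement $w$ if there is $\tau\in(0,\eps)$ with the following properties. For $\varphi\in K$, $\|u_0\|\le R$ and $\|f\|_{L^\infty(0,\infty;H)}\le R$, the solutions exist on $[0,\tau]$ and are uniformly bounded there, and
\begin{equation}\label{imit}
\sup_{\varphi,u_0,f}\Big(\|u(\tau)-e^{-\tau A}(u_0+w)\|+\|u\|_{L^r(0,\tau;X)}\Big)<\eps .
\end{equation}
For a pulse we also require $\operatorname{supp}a\subset(0,\tau)$.

A displacement is \emph{compatible} with a set $\OO\subset H$ if, for all $R$ and $\eps$, it is $(R,\eps)$-imitated by some pulse $(g,a)$ with $g\in\OO$. A stress $\sigma$ is compatible if $\DD\sigma$ is. Clearly a limit in $X$ of compatible displacements is compatible.

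\begin{lemma}\label{calc}
{\rm (i)} For fixed $a,w,R,\eps$, the set of $g\in H$ such that $(g,a)$ $(R,\eps)$-imitates $w$ is open for the norm $|\cdot|_*$.

{\rm (ii)} Given $w_1,w_2,R,\eps$, there are $R',\eps'$ with the following property. If $(g,a_i)$ $(R',\eps')$-imitates $w_i$ for $i=1,2$, then some pulse $(g,a)$ $(R,\eps)$-imitates $w_1+w_2$.

{\rm (iii)} Suppose that, for all $R$ and $\eps$, the displacement $w$ is $(R,\eps)$-imitated by a kick which is compatible with $\OO$. Then $w$ is compatible with $\OO$.
\end{lemma}

\begin{proof}
(i) follows from (S).

(ii) Apply $a_2$ after $a_1$, with $R'\ge R$ so large that it bounds the intermediate state. The final state is
\[
e^{-\tau_2A}\big(e^{-\tau_1A}(u_0+w_1)+w_2\big)+O(\eps').
\]
By compactness, $w_2-e^{-\tau_1A}w_2\to0$ as $\eps'\to0$.

(iii) Let a compatible kick $z$ $(R,\eps)$-imitate $w$, with time $\tau$ and solutions $v$ bounded by $M$. Let a pulse with direction in $\OO$ $(R,\eps')$-imitate $z$, with time $\tau'<\eps'$ and solutions $u$. By \eqref{sg},
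\[
\|v(\tau')-e^{-\tau'A}(u_0+z)\|\le C(M^2+R)(\tau')^{1/8}.
\]
So $u(\tau')-v(\tau')\to0$ as $\eps'\to0$. On $[\tau',\tau]$ both curves solve the uncontrolled equation, and by (S) $u-v\to0$ uniformly there. Since $\|u\|_{L^r(0,\tau';X)}<\eps'$, the strict inequality \eqref{imit} passes from $v$ to $u$ for small $\eps'$.
\end{proof}

\subsection{Initial layers}\label{42}

All our extensions come from one estimate. For large integers $N$ put
\[
\ell=1+N^2t,\qquad \mu_N(t)=N/\ell .
\]
Then $\int_0^\infty\mu_N^2\,dt=1$, and $\mu_N\to0$ in $L^r(0,1)$.

Consider a sequence of kicks $z_N$, or a sequence of pulses $(g,a_N)$ with $\operatorname{supp}a_N\subset(0,N^{-2})$. The \emph{linear response} is, respectively,
\[
Y_N(t)=e^{-tA}z_N\qquad\text{or}\qquad Y_N(t)=\int_0^te^{-(t-s)A}(g+\varphi)\,a_N(s)\,ds .
\]

\begin{lemma}\label{layer}
Let $w$ be a displacement. Suppose that $U_N\in C([0,1];H\cap C^1(\bar D))$ satisfy, with $C$ independent of $N$ and $t\in[0,1]$,
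\begin{equation}\label{ha}
|U_N|\le C\mu_N,\qquad |(U_N\cdot\nabla)U_N|\le C\mu_N^2,\qquad \|Y_N-U_N\|\le C .
\end{equation}
Suppose also that for each fixed $t\in(0,1]$
\begin{equation}\label{hb}
Y_N(t)+e^{-tA}\DD\int_0^tU_N\sq\,ds\ \longrightarrow\ e^{-tA}w\quad\text{in }X .
\end{equation}
Then, for any $R$ and $\eps$, the $N$-th action $(R,\eps)$-imitates $w$ when $N$ is large.
\end{lemma}

\begin{proof}
Write $u=U_N+v$ in Duhamel's formula
\begin{equation}\label{duh}
u(t)=e^{-tA}u_0+Y_N(t)+\int_0^te^{-(t-s)A}\big(\DD(u\sq)+f\big)\,ds .
\end{equation}
Since $\|\DD(U_N\sq)\|\le C\mu_N^2$, the estimates \eqref{sg} give
\[
\|v(t)\|\le C+C\int_0^t(t-s)^{-1/2}\mu_N\|v\|\,ds+C\int_0^t(t-s)^{-7/8}\|v\|^2ds .
\]
The constants depend on $R$ but not on $N$.

Consider an initial time interval on which the last term is at most $1$. There the function $p(s)=\|v(s/N^2)\|$ satisfies
\[
p(s)\le C+C\int_0^s\frac{p(s')\,ds'}{(s-s')^{1/2}(1+s')}
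\le C+C\Big(\int_0^s\frac{p(s')^3\,ds'}{(1+s')^{3/2}}\Big)^{1/3}.
\]
We used H\"older's inequality and the boundedness of $\int_0^s(s-s')^{-3/4}(1+s')^{-3/4}ds'$. Gronwall's lemma, applied to $p^3$, gives $\|v\|\le M$ with $M$ independent of $N$. The last term is then at most $8CM^2t^{1/8}$. By continuity, the solution exists and satisfies $\|v\|\le M$ on an interval $[0,t_0]$ independent of $N$.

Fix $\tau\le t_0$ and take $t=\tau$ in \eqref{duh}. The terms containing $v\sq$ and $f$ are $O(\tau^{1/8})$, uniformly in $N$. The terms containing $U_N\otimes v$ and $v\otimes U_N$ are bounded by $CM\int_0^\tau(\tau-s)^{-1/2}\mu_N\,ds$, which tends to $0$. In the term containing $U_N\sq$ we may replace $e^{-(\tau-s)A}$ by $e^{-\tau A}$ with an error $o(1)$. Indeed, $\mu_N^2\,ds$ concentrates at $s=0$, and the semigroup is norm continuous at $\tau>0$. Thus \eqref{hb} gives
\[
\|u(\tau)-e^{-\tau A}(u_0+w)\|\le C\tau^{1/8}+o(1).
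\]
Also $\|u\|_{L^r(0,\tau;X)}\le M\tau^{1/r}+o(1)$. Choose first $\tau$ small and then $N$ large.
\end{proof}

Our fields $U_N$ will be of class $C^2$ in $x$, smooth in $t$, and zero on $\partial D$. By Duhamel's formula, the last bound in \eqref{ha} then follows from two conditions:
\begin{equation}\label{res}
\|Y_N(0)-U_N(0)\|\le C,\qquad
\int_0^1\|(\partial_t-\Delta)U_N-a_N(g+\varphi)\|\,dt\le C .
\end{equation}
For kicks one puts $a_N=0$.

\smallskip
\emph{Fields near the wall.} Let $\delta(x)$ be the distance to $\partial D$, and let $n=\nabla\delta$ in a collar where $\delta$ is smooth. Let $\vartheta$ be a smooth cutoff, supported in the collar and equal to $1$ near $\partial D$. For a unit vector $k$ put $\pi_k=I-k\sq$. A \emph{step} is a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

We need two solutions of $F_s=F_{zz}$ on the half-line $z\ge0$:
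\begin{equation}\label{F}
F^\beta=\int_0^s\beta'(s')\operatorname{erfc}\frac{z}{2\sqrt{s-s'}}\,ds',\qquad
F^\chi=\partial_z e^{s\partial_z^2}\big(\chi(|z|)-1\big).
\end{equation}
Here $\beta\in C_c^\infty(0,1)$ and $\chi$ is a step. The first has boundary value $\beta$ and initial value $0$. The second has boundary value $0$ and initial value $\chi'$. Both tend to $0$ as $z\to\infty$ and satisfy
\begin{equation}\label{Fb}
|F|+|zF_z|\le\frac{C}{1+s},\quad |F_z|\le\frac{C}{(1+s)^{3/2}},\quad
\int_0^\infty|F|\,dz\le\frac{C}{(1+s)^{1/2}} .
\end{equation}
For $s\le2$ this is immediate from \eqref{F}. For $s\ge2$ it holds because both functions are superpositions, with compactly supported weights, of translates of the $z$-derivative of the heat kernel.

Let $J=\int_0^zF\,dz'$. Let $V$ be a vector field bounded in $C^3$ on the collar, and put $\Omega=\vartheta(V\otimes n-n\otimes V)$. Evaluating $F$ and $J$ at $(z,s)=(N\delta(x),N^2t)$, define
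\[
Z=Z_N[F,V]=\dv(J\Omega)=NF\,\vartheta\,\pi_nV+J\dv\Omega .
\]
This field is solenoidal because $\Omega$ is skew. By \eqref{Fb}, $|J|\le C\ell^{-1/2}$ and $|J|\le N\delta\sup_z|F|\le C\mu_N$. Therefore
\begin{equation}\label{Z1}
|Z|\le C\mu_N,\quad |Z\cdot n|\le C\ell^{-1/2},\quad
\nabla Z=N^2F_z\,\vartheta\,(\pi_nV)\otimes n+O(\mu_N).
\end{equation}
Since $|n|=1$, $F_s=F_{zz}$ and $J_s-J_{zz}=-F_z(0,s)$, we have
\begin{equation}\label{Z2}
|(\partial_t-\Delta)Z|\le C\big(N^2\ell^{-3/2}+\mu_N\big).
\end{equation}
The integral of the right-hand side over $t\in(0,1)$ is bounded. Finally,
\begin{equation}\label{Z3}
\int_0^1|Z|^2dt\le C\int_0^\infty F(N\delta(x),s)^2ds+C\int_0^1\frac{dt}{\ell}.
\end{equation}
The right-hand side of \eqref{Z3} is bounded and tends to $0$ at each $x\in D$.

\subsection{Key extensions}\label{43}

The first extension is the usual one-sided bracket.

\begin{proposition}\label{bracket}
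For $g\in\VV$ and $\kappa>0$, the stress $\kappa(g+\varphi)\sq$ is compatible with $\{g\}$.
\end{proposition}

\begin{proof}
Put $G=g+\varphi$; this field is tangent to $\partial D$. Take $\beta\in C_c^\infty(0,1)$ with $\int\beta^2=\kappa$, and set
\[
b_N(t)=N\beta(N^2t),\qquad a_N=\dot b_N,\qquad U_N=b_NG-Z_N[F^\beta,G].
\]
Then $U_N$ vanishes on $\partial D$ and at $t=0$, and $|b_N|+|U_N|\le C\mu_N$. Estimate \eqref{Z2} gives \eqref{res}. In the collar, $|U_N\cdot n|\le C(|b_N|\delta+\ell^{-1/2})$. So by \eqref{Fb} and \eqref{Z1},
\begin{equation}\label{nl}
|(U_N\cdot\nabla)U_N|\le C\big(N|zF_z|\,|b_N|+N^2|F_z|\,\ell^{-1/2}+\mu_N^2\big)\le C\mu_N^2 .
\end{equation}
This proves \eqref{ha}.

For fixed $t>0$ and large $N$, integration by parts gives
\[
Y_N(t)=-\int_0^{N^{-2}} b_N(s)Ae^{-(t-s)A}G\,ds=O(1/N).
\]
By \eqref{Z3}, $\int_0^tU_N\sq ds\to\kappa G\sq$ in $L^4$. Hence \eqref{hb} holds with $w=\kappa\DD(G\sq)$, and Lemma~\ref{layer} applies.
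\end{proof}

The next proposition describes the limits under which compatibility is preserved. Brackets $\langle\cdot\rangle$ denote the mean over the periodic variables. The essential case is (c), where the limit is not the weak limit.

\begin{proposition}\label{ext}
Let the stresses $\sigma^N$ be compatible with $\OO$ for all large $N$. In each of the following cases the stress $\bar\sigma$ is compatible with $\OO$. All sums are finite, and $\sigma_0$ and $C_i$ are stresses.

{\rm (a)} $\sigma^N=\sigma_0+\sum_i\chi_i(N\delta)C_i$, where the $\chi_i$ are steps. Then $\bar\sigma=\sigma_0+\sum_iC_i$.

{\rm (b)} $\sigma^N=\sigma_0+\sum_i\psi_i(Nx)C_i$, where $\psi_i\in C^\infty(\mathbb T^d)$, and $\dv\sigma^N$ is uniformly bounded. Then $\bar\sigma=\sigma_0+\sum_i\langle\psi_i\rangle C_i$.

{\rm (c)} $\sigma^N=\sigma(x,Nk\cdot x)+\omega_N$, where $|k|=1$, and $\omega_N$ is bounded in $C^1$ and tends to $0$ uniformly. Here $\sigma(x,\theta)=\sum_j\sigma_j(x)e^{ij\theta}$ is real and symmetric, the $\sigma_j$ are bounded in $C^3(\bar D)$, and those with $j\ne0$ are supported in a fixed compact subset of $D$. Then
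\begin{equation}\label{cov}
\bar\sigma=\langle\sigma\rangle+\tfrac12\langle\zeta\sq\rangle,\qquad
\zeta=\pi_k\big(\sigma-\langle\sigma\rangle\big)k .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{calc}(iii), it suffices to check the hypotheses of Lemma~\ref{layer} for the kicks $z_N=\DD\sigma^N$ and $w=\DD\bar\sigma$. We use the following consequence of the compactness of $e^{-tA}\DD$. If $\psi$ is continuous and periodic with mean zero, then
\begin{equation}\label{rl}
e^{-tA}\DD\big(\psi(Nx)\,C\big)\to0,
\end{equation}
uniformly for $C$ in a relatively compact subset of $L^4$.

(a) Take $U_N=-\sum_iZ_N[F^{\chi_i},C_in]$, which vanishes on $\partial D$. The first two bounds in \eqref{ha} follow as in \eqref{nl}, with $b_N=0$. Next,
\[
\dv\sigma^N=\textstyle\sum_iN\chi_i'(N\delta)\,C_in+O(1).
\]
The normal component of the $i$-th term differs by $O(1)$ from the gradient of $(\chi_i(N\delta)-1)\,n\cdot C_in$. Hence $z_N=U_N(0)+O(1)$ in $X$, and \eqref{res} follows from \eqref{Z2}. Finally, $\sigma^N\to\bar\sigma$ in $L^4$, and $\int_0^tU_N\sq ds\to0$ in $L^4$ by \eqref{Z3}. This gives \eqref{hb}.

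(b) Take $U_N=0$ and use \eqref{rl}.

(c) For $j\ne0$ put $\zeta_j=\pi_k\sigma_jk$ and $\phi_j=\exp(ijNk\cdot x-j^2N^2t)$. Take
\[
U_N=\dv\sum_{j\ne0}(k\otimes\zeta_j-\zeta_j\otimes k)\phi_j=\sum_{j\ne0}c_j\phi_j,
\]
where $c_j=-ijN\zeta_j+\dv(k\otimes\zeta_j-\zeta_j\otimes k)$. This field is real, solenoidal and compactly supported. We have $\|c_j\|_{C^2}\le CN$, and $|c_j\cdot k|\le C$ because $\zeta_j\cdot k=0$. Thus $|U_N|\le CNe^{-N^2t}\le C\mu_N$, and
\begin{align*}
(U_N\cdot\nabla)U_N&=\sum_{j,l}\big((c_j\cdot\nabla)c_l+ilN(c_j\cdot k)c_l\big)\phi_j\phi_l=O(N^2e^{-2N^2t}),\\
(\partial_t-\Delta)U_N&=-\sum_j\big(2ijN(k\cdot\nabla)c_j+\Delta c_j\big)\phi_j=O(N^2e^{-N^2t}).
\end{align*}
With $\phi_j$ taken at $t=0$, we have $\dv\sigma^N=\sum_{j\neq0}ijN\sigma_jk\,\phi_j+O(1)$. The component of the $j$-th term along $k$ differs by $O(1)$ from the gradient of $(k\cdot\sigma_jk)\phi_j$. So $z_N=U_N(0)+O(1)$ in $X$. This proves \eqref{res} and \eqref{ha}.

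By \eqref{rl}, $Y_N(t)\to e^{-tA}\DD\langle\sigma\rangle$. For fixed $t>0$, uniformly in $x$,
\[
\int_0^tU_N\sq ds=-\sum_{j,l\neq0}\frac{jl}{j^2+l^2}\,\zeta_j\otimes\zeta_l\;e^{i(j+l)Nk\cdot x}+o(1).
\]
The terms with $l=-j$ add up to $\frac12\langle\zeta\sq\rangle$. By \eqref{rl} the others do not contribute to \eqref{hb}.
\end{proof}

\subsection{Algebra of corrugations and reversal of the bracket}\label{44}

A \emph{law} is an expression
\[
\Sigma(x,y)=Q_x(y,y)+S(x),\qquad x\in\bar D,\ y\in\mathbb R^d .
\]
Here $Q_x$ is a symmetric bilinear map with values in symmetric matrices, $S(x)$ is a symmetric matrix, and both are smooth on $\bar D$. For $g\in\VV$ put
\[
\OO(g;\rho,\eta)=\{g'\in\VV:\ \|g'-g\|_{L^\infty}\le\rho,\ |g'-g|_*<\eta\}.
\]
The law $\Sigma$ is \emph{realizable with radius} $\rho$ if, for all $g\in\VV$ and all $\kappa,\eta>0$, the stress $\Sigma\big(x,\sqrt\kappa\,(g+\varphi)(x)\big)$ is compatible with $\OO(g;\rho/\sqrt\kappa,\eta)$. It is essential that $\rho$ does not depend on $\kappa$.

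By Proposition~\ref{bracket}, the law $y\sq$ is realizable with radius $0$. We write $\Sigma\equiv\Sigma'$ if the difference is the sum of a constant matrix and a law of the form $p(x,y)I$. Such terms are annihilated by $\DD$, so they do not affect realizability.

\begin{lemma}\label{corr}
Let $\Sigma=Q(y,y)+S$ be realizable with radius $\rho$. Let $\alpha\in C^\infty(\bar D)$, let $\xi$ and $k$ be orthogonal unit vectors, and put $v(y)=\pi_kQ(y,\xi)k$. Then the law
\begin{equation}\label{op}
\Sigma'=\Sigma+\alpha^2\big(Q(\xi,\xi)+2v(y)\sq\big)+\tfrac14\alpha^4v(\xi)\sq
\end{equation}
is realizable with radius $\rho'=\rho+2\|\alpha\|_{L^\infty}$.
\end{lemma}

\begin{proof}
Fix $g,\kappa,\eta$. Put $G=\sqrt\kappa\,(g+\varphi)$ and $\OO=\OO(g;\rho'/\sqrt\kappa,\eta)$.

First let $\alpha$ have compact support in $D$. Consider the corrugation
\begin{equation}\label{hN}
h_N=\dv\Big(\frac{\sqrt2}{N}\,\alpha\sin(Nk\cdot x)\,(\xi\otimes k-k\otimes\xi)\Big)\in\VV .
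\end{equation}
It equals $\sqrt2\,\alpha\cos(Nk\cdot x)\,\xi$ plus a remainder which is uniformly $O(1/N)$ and is bounded in $C^1$. In particular $|h_N|_*\to0$, and for large $N$
\[
\OO\big(g+h_N/\sqrt\kappa;\ \rho/\sqrt\kappa,\ \eta/2\big)\subset\OO .
\]
Hence the stresses $\Sigma(x,G+h_N)$ are compatible with $\OO$. They have the form required in Proposition~\ref{ext}(c), with
\[
\sigma=\Sigma(x,G)+2\sqrt2\,\alpha\cos\theta\;Q(G,\xi)+\alpha^2(1+\cos2\theta)\,Q(\xi,\xi).
\]
Here $\zeta=2\sqrt2\,\alpha\cos\theta\;v(G)+\alpha^2\cos2\theta\;v(\xi)$, and \eqref{cov} gives $\bar\sigma=\Sigma'(x,G)$.

For general $\alpha$, apply this to the amplitudes $\chi(N\delta)\alpha$, where $\chi$ is a step. Then use Proposition~\ref{ext}(a) with the steps $\chi^2$ and $\chi^4$.
\end{proof}

The following special case serves as our multiplication table. Let $Q$ be independent of $x$. Suppose that in an orthonormal frame $(b_i)$, with coordinates $y_i=y\cdot b_i$, the off-diagonal entries of $Q(y,y)$ are $\lambda_{ij}y_iy_j$. For $\xi=b_i$ and $k=b_j$, $i\ne j$, we get $v(y)=\frac12\lambda_{ij}y_jb_i$. So \eqref{op} becomes
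\begin{equation}\label{table}
\Sigma'=\Sigma+\alpha^2Q(b_i,b_i)+\tfrac12\alpha^2\lambda_{ij}^2\,y_j^2\,b_i\sq .
\end{equation}
Taking $\alpha$ constant gives a rule.

\smallskip
\noindent{\bf (R)} \emph{If $\lambda_{ij}\ne0$, then adding $c\,y_j^2b_i\sq$, with any constant $c\ge0$, preserves realizability. The off-diagonal entries do not change, so the rule can be used repeatedly in the same frame.}

\begin{proposition}\label{rev}
Let $(e_i)$ be the standard basis of $\mathbb R^d$. For every $\alpha\in C^\infty(\bar D)$ and every $i$, the law $-y\sq-\alpha^2e_i\sq$ is realizable.
\end{proposition}

\begin{proof}
We may take $i=1$. Put
\[
\Gamma_j=y_j^2\,e_j\sq,\qquad \Theta_{jl}=y_jy_l\,(e_j\otimes e_l+e_l\otimes e_j),
\]
so that $y\sq=\sum_j\Gamma_j+\sum_{j<l}\Theta_{jl}$. Let $e_\pm=(e_1\pm e_2)/\sqrt2$ and $y_\pm=y\cdot e_\pm$. Direct computation gives
\begin{align}
-\Gamma_j&\equiv\textstyle\sum_{l\ne j}y_j^2\,e_l\sq,\label{i1}\\
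-\Theta_{12}&\equiv y_+^2\,e_-\sq+y_-^2\,e_+\sq+\tfrac12(y_+^2+y_-^2)\,e_3\sq .\label{i2}
\end{align}
For $d=2$ the vector $e_3$ is omitted, here and below. Note that $\Theta_{12}$ is diagonal in the frame $(e_+,e_-,e_3)$.

\emph{Step 1. The law $\Sigma_*=-y\sq+\Theta_{12}$ is realizable.}

Let $d=2$. Start from $y\sq$. Use (R) in the standard frame, together with \eqref{i1}, to subtract $2\Gamma_1+2\Gamma_2$. The result is $-y\sq+2\Theta_{12}$. In the frame $(e_+,e_-)$ its off-diagonal entry is $-y_+y_-$. So (R) and \eqref{i2} allow us to subtract $\Theta_{12}$.

Let $d=3$. By \eqref{i1}, \eqref{i2} and the analogues of \eqref{i2} for $\Theta_{13}$ and $\Theta_{23}$,
\[
\Sigma_*-y\sq\equiv\sum_lc_l\,(y\cdot k_l)^2\,\xi_l\sq .
\]
The sum is finite, $c_l>0$, the vectors $k_l,\xi_l$ are orthonormal, and each $\xi_l$ is proportional to an integer vector. Choose closed geodesics on $\mathbb T^3$ with directions $\xi_l$; after generic translations they are pairwise disjoint. Thickening them as in \cite{DS}, we get functions $\psi_l\in C^\infty(\mathbb T^3)$ with disjoint supports, such that $\xi_l\cdot\nabla\psi_l=0$ and $\langle\psi_l^2\rangle=2c_l$.

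Start from $y\sq$ and apply Lemma~\ref{corr} successively, with amplitudes $\psi_l(Nx)$ and vectors $\xi_l,k_l$. On the support of each new amplitude the current law is still $y\sq$. Hence the laws
\[
y\sq+\sum_l\psi_l(Nx)^2\Big(1+\tfrac12(y\cdot k_l)^2\Big)\xi_l\sq
\]
are realizable, with a radius independent of $N$. After the substitution $y=\sqrt\kappa\,(g+\varphi)$ their divergences are bounded in $N$, because $\xi_l\cdot\nabla\psi_l=0$. By Proposition~\ref{ext}(b) the averaged law is realizable. It is equivalent to $\Sigma_*$.

\emph{Step 2.} In the standard frame, $\Sigma_*$ has $\lambda_{12}=0$ and $Q(e_1,e_1)=-e_1\sq$. Apply \eqref{table} with $\xi=e_1$, $k=e_2$ and the given function $\alpha$. It shows that $\Sigma_*-\alpha^2e_1\sq$ is realizable.

\emph{Step 3.} The quadratic part of this law is still $-y\sq+\Theta_{12}$. In the frame $(e_+,e_-,e_3)$ all its coefficients $\lambda_{ij}$ equal $-1$. By (R) and \eqref{i2} we may subtract $\Theta_{12}$.
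\end{proof}

\subsection{Generic directions}\label{45}

We now combine two pulses. The first is too slow to feel the corrugations and produces the usual bracket. The second feels them and produces the opposite bracket plus a prescribed term.

\begin{proposition}\label{all}
For generic $g\in\EE$, every $w\in X$, regarded as a displacement independent of $\varphi$, is compatible with $\{g\}$.
\end{proposition}

\begin{proof}
First let $w=-\DD(\alpha^2e_i\sq)$ with $\alpha\in C^\infty(\bar D)$. Fix $R$ and $\eps$. Let $\mathcal G$ be the set of $g\in\EE$ for which some pulse $(g,a)$ $(R,\eps)$-imitates $w$. By Lemma~\ref{calc}(i), $\mathcal G$ is open in $\EE$. We show that it is dense.

Let $g\in\VV$ and $\kappa>0$. Put
\[
w_1=\kappa\DD\big((g+\varphi)\sq\big),\qquad w_2=w-w_1,
\]
and take $R',\eps'$ from Lemma~\ref{calc}(ii). By Proposition~\ref{bracket}, some pulse $(g,a_1)$ $(R',\eps')$-imitates $w_1$. By Lemma~\ref{calc}(i), there is $\eta>0$ such that $(g',a_1)$ does the same whenever $|g'-g|_*<\eta$. Let $\rho$ be a radius for the law in Proposition~\ref{rev}. Then some pulse $(g',a_2)$ with $g'\in\OO(g;\rho/\sqrt\kappa,\eta)$ $(R',\eps')$-imitates $w_2$. By Lemma~\ref{calc}(ii), $g'\in\mathcal G$.

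We have $\|g'-g\|_{L^\infty}\le\rho/\sqrt\kappa$, where $\kappa$ is arbitrary. Since $\VV$ is dense in $\EE$, so is $\mathcal G$. Intersecting over $R=1/\eps=2,3,\dots$, we see that $w$ is compatible with $\{g\}$ for generic $g$.

Now let $w=(w^1,\dots,w^d)\in\VV$, extended by zero outside $D$. For a large constant $L$ the functions
\[
\alpha_i=\Big(L+\int_{-\infty}^{x_i}w^i\,dx_i\Big)^{1/2}
\]
are smooth, and $w=-\sum_i\DD(\alpha_i^2e_i\sq)$. By Lemma~\ref{calc}(ii), $w$ is compatible with $\{g\}$ for generic $g$. Apply this to a countable subset of $\VV$ which is dense in $X$, and pass to limits.
\end{proof}

\subsection{Controllability proof}\label{46}

Apply Proposition~\ref{all} with $r=2-1/m$ and $K=\{\varphi\in H\cap C^3(\bar D):\|\varphi\|_{C^3}\le m\}$, for $m=1,2,\dots$ Let $g$ belong to the intersection of the resulting generic sets.

Fix a direction $g+\PP\varphi$ with $\varphi$ smooth, and fix $r<2$. For this direction every $w\in X$ is $(R,\eps)$-imitated by some input, whatever $R$ and $\eps$ are. We call such an input a \emph{jump by $w$ of accuracy $\eps$}. We extend $f$ by zero beyond $T$.

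\emph{Step 1. Approximate controllability and tracking.}
We may assume that $\gamma$ is continuous and $\gamma(T)=u_1$, since such curves are dense in $L^r(0,T;X)$. The range of $\gamma$ is compact. So by \eqref{sg} there is $\eta>0$ with the following property: an uncontrolled solution which starts within $\eta$ of a point of this range exists, and stays within $\eps$ of that point, for a time $\eta$.

Divide $[0,T]$ into intervals $[t_j,t_{j+1}]$ of length less than $\eta$, on which $\gamma$ oscillates by less than $\eps$. At time $t_j$ make a jump by $\gamma(t_j)-u(t_j)$. If the jump is accurate enough, it ends before $t_{j+1}$ and within $\eta$ of $\gamma(t_j)$. Then put $a=0$ until $t_{j+1}$.

Outside the jumps, and in particular at $t=T$, we have $\|u(t)-\gamma(t)\|\le2\eps$. By \eqref{imit}, the contribution of the jumps to $\|u-\gamma\|_{L^r}$ can be made arbitrarily small. Since $\eps$ is arbitrary, this proves all our claims except the equality $\Pi u(T)=\Pi u_1$.

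\emph{Step 2. Velocities of the projection.}
Define a continuous map $\Phi:X\to E$ by
\[
(\Phi(v),e)=\int_Dv\sq:\nabla e\,dx-(v,Ae),\qquad e\in E .
\]
While $a=0$, we have $\frac{d}{dt}\Pi u=\Phi(u)+\Pi f$.

We claim that the convex hull of $\Phi(X)$ is $E$. Otherwise $(\Phi(\cdot),e)$ is bounded above for some $e\in E\setminus\{0\}$. By scaling, $\int v\sq:\nabla e\le0$ for all $v\in X$. Take $v=h_N$ from \eqref{hN} and let $N\to\infty$. This gives $\int\alpha^2\,\xi\sq:\nabla e\le0$ for all $\alpha\in C_c^\infty(D)$ and all unit $\xi$. So the symmetric part of $\nabla e$ is nonpositive. Being traceless, it vanishes. Since $e\in H^1_0$, we get $e=0$, a contradiction.

Let $B\subset E$ be the closed ball of radius $\|f\|_{L^\infty(0,T;H)}+1$ about $0$. Enclose $B$ in a simplex, and write each vertex as a convex combination of values of $\Phi$. We obtain $v_1,\dots,v_m\in X$ and continuous functions $\theta_j\ge0$ on $B$ such that
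\[
\sum_j\theta_j(y)=1,\qquad \sum_j\theta_j(y)\Phi(v_j)=y\qquad(y\in B).
\]

\emph{Step 3. Exact control of the projection.}
Put $v_0=v_{m+1}=u_1$. Fix $R$ larger than $\|f\|_{L^\infty(0,T;H)}$ and than all $\|v_j\|+1$. For small $s>0$ choose jumps by $v_{j+1}-v_j$, $0\le j\le m$, of accuracy $s^2$. For $y\in B$ perform these jumps in order, and after the jump leading to $v_j$, $1\le j\le m$, pause for the time $s\,\theta_j(y)$. The total duration $T_s=s+O(s^2)$ does not depend on $y$.

By Step 1, we can reach at time $T-T_s$ a state within $s^2$ of $u_1$, with $\|u-\gamma\|_{L^r(0,T-T_s;X)}<\eps/2$. Apply the input just described on $[T-T_s,T]$. For small $s$ the solution exists for all $y\in B$. As $s\to0$, uniformly in $y$, the state during the $j$-th pause tends to $v_j$, the final state tends to $u_1$, and $\|u-\gamma\|_{L^r(T-T_s,T;X)}\to0$.

Since $E$ lies in the domain of $A$, we have $\Pi e^{-\tau A}=\Pi+O(\tau)$ in operator norm. So the $j$-th jump changes $\Pi u$ by $\Pi(v_{j+1}-v_j)+O(s^2)$, and these changes add up to $O(s^2)$. Adding the changes during the pauses, we find
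\[
\Pi u(T)-\Pi u_1=s\big(y+\Psi(y)\big),\qquad \|\Psi(y)\|_{L^2}\le\|f\|_{L^\infty(0,T;H)}+o(1).
\]
By (S), $\Psi$ is continuous. For small $s$ the map $-\Psi$ sends $B$ into itself, and by Brouwer's theorem it has a fixed point. The corresponding input gives $\Pi u(T)=\Pi u_1$.

Theorems~\ref{gen}, \ref{stab} and \ref{track} are proved. \qed

\section{Concluding remarks}

1. In \cite{Sa} the damping is an obstacle: it destroys recurrence, and the criteria for the damped body require extra torques and a steady direction. Here the damping produces the covariance term in \eqref{cov}, on which the whole construction rests. Our proof says nothing about the Euler equation.

2. The word ``generic'' in \cite{Sa} refers to open dense sets. In our setting this is what holds for each single steering task. For fixed $\nu,T,f,u_0,u_1,\eps$, the directions which bring $u_0$ within $\eps$ of $u_1$ form an open subset of $\EE$ by (S), and a dense one by Theorem~\ref{gen}. In particular, this set contains smooth fields.

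3. The generic directions of Theorem~\ref{stab} are necessarily nonsmooth, as one sees by taking $\varphi=-g$. Our corrugations are small in the uniform norm but not in $C^1$. We do not prove that a direction which is generic in a H\"older or $C^\infty$ topology is controlling, and we give no estimate of the size of the inputs.

\end{document}
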